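# Correcting rough noise levels from the data in multi-parameter regularization: a threshold at leverage 4/5

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider discretized linear inverse problems whose data consist of blocks with independent Gaussian white noise. The variance in each block is known only up to a factor $\kappa$, and a single data vector is observed. We determine the worst-case factor by which the mean squared error must exceed that of the optimally weighted solution, in the limit of large blocks, when the operator, the number of blocks and $\kappa$ are arbitrary. This factor is an explicit function of a bound $\theta$ on the mean leverages of the blocks. It is finite if and only if $\theta<4/5$.

Below the threshold it is attained by a reweighting scheme which uses only the block norms of the residual. For $\theta>4/5$ the worst-case loss is of order $\kappa$. For $\theta\ge 5/6$ no estimator has a better worst case than the uncorrected approximation.

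**AMS-Classification:** Primary 62C20; Secondary 62J05, 65J20

**Keywords:** Multi-Parameter Regularization, Variance Components, Leverage, Price of Adaptation

## 1 Introduction

Let an element $x\in\mathbb R^p$ be observed through a discretized linear equation
$$y=Ax+\xi\in\mathbb R^m ,\tag{1}$$
where $A$ is injective but may be arbitrarily ill-conditioned. The data come in blocks $y_n=A_nx+\xi_n\in\mathbb R^{d_n}$, $n=0,\dots,M$. In satellite geodesy the blocks may belong to different instruments, arcs or frequency bands. Throughout the paper the $\xi_n$ are independent and $\xi_n\sim\mathcal N(0,s_nI)$.

Block $0$ may be empty and has the known level $s_0=1$. For the other blocks only a rough approximation of the level is available. After rescaling each block by it, we know that
$$1\le s_n\le\kappa,\qquad n=1,\dots,M.\tag{2}$$

We identify a positive vector $a=(a_n)$, $a_0=1$, with the diagonal matrix which equals $a_n$ on block $n$. The minimizer of the multi-parameter functional $\sum_n a_n^{-1}\|y_n-A_nx\|^2$ is
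$$x_a=\Sigma(a)A^*a^{-1}y,\qquad \Sigma(a)=(A^*a^{-1}A)^{-1}.$$
For $y_0=0$ this is Tikhonov regularization with penalty $\|A_0x\|^2$. It falls under (1), with $\xi_0=-A_0x$, when $A_0x$ is a standard Gaussian vector independent of the noise. The errors of our estimators depend on the data only through $\xi$, so our upper bounds cover this case too.

The ideal choice $a=s$ gives the error covariance $\Sigma(s)$. Trusting the approximation means taking $a=1$, which may increase the error by the Kantorovich factor
$$\mathcal K(\kappa)=\frac{(1+\kappa)^2}{4\kappa}.$$

Bauer and Pereverzev [BP05] asked how to regularize when only the block traces of the covariance are known, and only up to such factors. Their scheme tolerates a moderate misspecification but fails in their experiments with a strong one. They close by suggesting that the reconstructions themselves may reveal whether the approximation is good. Geodetic practice goes further and corrects the weights from the residuals by variance component estimation [KK02].

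Such a correction needs redundancy in the data, which is measured by the mean leverages
$$\ell_n(a)=\frac{\operatorname{tr}\big(A_n\Sigma(a)A_n^*\big)}{a_nd_n}\in[0,1].$$
For $0<\theta<1$ we call $s$ *admissible* if (2) holds and $\ell_n(s)\le\theta$ for all $n\ge1$.

The known results concern either the estimation of variances or special operators. Leverages below $1/2$ make the equations of Rao [Rao70] diagonally dominant. This is used in [CJN18] to obtain standard errors when $p$ is proportional to $m$, and leave-out methods [KSS20] only need leverages below one. These papers do not address the choice of weights. Efficient weights are known for fixed $p$ and variances depending on the covariates [Car82], [Rob87]. For $A_n=I$ and $d_n\gtrsim\log M$, the ideal error without the best block is attained up to a constant in [CDKL14]; see [CV24] for small blocks and [CS26] for regression with one observation per variance.

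Our aim is to find out how much of the factor $\mathcal K(\kappa)$ can be removed for a general operator. Put
$$P_D(\theta,\kappa)=\sup_{A}\ \inf_{\hat x}\ \sup_{s,\,x,\,f\neq0}\ \frac{\mathbb E\langle f,\hat x-x\rangle^2}{\langle\Sigma(s)f,f\rangle},\qquad P(\theta,\kappa)=\lim_{D\to\infty}P_D(\theta,\kappa).$$
Here $\hat x$ is any estimator and $s$ is admissible. The operator $A$ ranges over all block operators which have an admissible $s$ and satisfy $d_1,\dots,d_M\ge D$, with no restriction on $M$ or $p$. The limit exists because $P_D$ is non-increasing in $D$. We will prove that
$$\sup_{\kappa}P(\theta,\kappa)=\begin{cases}1,&\theta\le 1/2,\\[1mm] \dfrac1{4\theta(1-\theta)},&1/2\le\theta\le2/3,\\[3mm] \dfrac{(8-9\theta)^2}{16(1-\theta)(4-5\theta)},&2/3\le\theta<4/5,\\[3mm] \infty,&\theta\ge4/5.\end{cases}\tag{3}$$
Thus the boundary for order-optimal adaptation lies neither at $1/2$ nor at $1$, but at $4/5$.

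## 2 Multi-parameter reweighting scheme

Put $R=\theta/(1-\theta)$ and
$$\rho(\theta)=\max\{1,R\}\quad(\theta\le2/3),\qquad \rho(\theta)=\frac4{4-R}\quad(2/3\le\theta<4/5).$$
The finite values in (3) are $\mathcal K(\rho(\theta))$. We will shrink the intervals (2) step by step until the ratio of their endpoints is close to $\rho(\theta)$. This suffices because of the matrix Kantorovich inequality [MO90], which we recall in the following form.

**Lemma 2.1**
*If $a\le s\le ta$, then $\Sigma(a)A^*a^{-1}sa^{-1}A\Sigma(a)\le\mathcal K(t)\Sigma(s)$. For non-random $a$ the left side is the covariance of $x_a$.*

*Proof.* Let $v=s/a$ and $U=a^{-1/2}A\Sigma(a)^{1/2}$, so that $U^*U=I$. Put $X=U^*v^{-1}U$. From $v\le(1+t)I-tv^{-1}$ we get
$$U^*vU\le(1+t)I-tX\le\mathcal K(t)X^{-1}.$$
Multiply by $\Sigma(a)^{1/2}$ on both sides. ∎

Let $Q_n$ be the coordinate projection onto block $n$. Let $Z$ be a matrix of full row rank whose kernel is the range of $A$, and define
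$$\Pi(a)=a^{-1}-a^{-1}A\Sigma(a)A^*a^{-1}=Z^*(ZaZ^*)^{-1}Z .$$
Then $0\le\Pi(a)\le a^{-1}$, $\Pi(a)A=0$ and $y-Ax_a=a\Pi(a)\xi$. For two vectors $a,\bar a$ we have
$$\Pi(\bar a)-\Pi(a)=\Pi(\bar a)(a-\bar a)\Pi(a),\qquad x_{\bar a}-x_a=\Sigma(\bar a)A^*\bar a^{-1}(a-\bar a)\Pi(a)\xi .\tag{4}$$
The first formula is the resolvent identity. The second follows by applying $\Sigma(\bar a)A^*\bar a^{-1}$ to $y=Ax_a+a\Pi(a)\xi$.

The matrix $N(a)=a^{1/2}\Pi(a)a^{1/2}$ is an orthogonal projection. With the Frobenius norm $\|\cdot\|_F$, put for $n\ge1$
$$r_n(a)=\frac{\operatorname{tr}(Q_nN(a))}{d_n}=1-\ell_n(a),\qquad F_{nk}(a)=\frac{\|Q_kN(a)Q_n\|_F^2}{d_n}.$$
These are the usual quantities of variance component estimation. They satisfy
$$\sum_{k=0}^MF_{nk}=r_n,\qquad F_{nn}\ge r_n^2 .\tag{5}$$
Finally let
$$r_*(t)=\frac1{1+t}\quad(1\le t\le2),\qquad r_*(t)=\frac t{5t-4}\quad(t\ge2).$$
This function decreases from $1/2$ to $1/5$, and $r_*(t)<1-\theta$ for $t>\rho(\theta)$.

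The next inequality is the source of the threshold. If an accurate block has a large residual, then much of the information it is compared with must be inaccurate. Its true redundancy is then small.

**Lemma 2.2**
*Let $t>1$, $a\le s\le ta$, $v=s/a$ and $n\ge1$. Put $X_n=\sum_{k\ne n}F_{nk}(a)\frac{v_k-1}{t-1}$. Then*
$$\frac{r_n(s)}{v_n}\le r_*(t)+5\,\big(F_{nn}(a)-X_n\big)_+ .$$

*Proof.* Write $N=N(a)$, $r=r_n(a)$, $F_{nk}=F_{nk}(a)$, $\tau=1-1/t$ and $\delta=(F_{nn}-X_n)_+$. For $\beta\in[0,2]$ let $U=Q_n-\beta(I-N)Q_n$.

The matrix $a^{1/2}\Pi(s)a^{1/2}$ vanishes on the range of $I-N$, which is the range of $a^{-1/2}A$. It is bounded by $v^{-1}\le I-(v-I)/t$. Hence
$$\frac{d_nr_n(s)}{v_n}=\operatorname{tr}\big(U^*a^{1/2}\Pi(s)a^{1/2}U\big)\le\operatorname{tr}(U^*U)-\frac1t\sum_{k\neq n}(v_k-1)\|Q_kU\|_F^2 .$$
For $k\ne n$ we have $Q_kU=\beta Q_kNQ_n$. Moreover $X_n\ge r^2-\delta$ by (5). Therefore
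$$\frac{r_n(s)}{v_n}\le(1-\beta)^2+\beta(2-\beta)r-\beta^2\tau X_n\le q(r)+4\delta,$$
where $q(r)=(1-\beta)^2+\beta(2-\beta)r-\beta^2\tau r^2$.

For $t\ge2$ take $\beta=(2+4\tau)/(1+4\tau)$. Then
$$\max q=(1-\beta)^2+\frac{(2-\beta)^2}{4\tau}=\frac1{1+4\tau}=r_*(t).$$

For $t\le2$ take $\beta=2t/(1+t)$. Then $q(1/2)=r_*(t)$ and $q'(1/2)=2\beta(2-t)/(1+t)\ge0$. Thus $q$ increases on $[0,1/2]$, and $q'\le1$ on $[0,\infty)$. By (5),
$$F_{nn}-\delta\le X_n\le r-F_{nn}.$$
This gives $r(2r-1)\le\delta$, hence $r\le1/2+\delta$ and $q(r)\le r_*(t)+\delta$. ∎

We can now describe the scheme. Let $\theta<4/5$ and fix a target $t_*>\rho(\theta)$. If $\kappa\le t_*$ we take $a=1$. Otherwise put
$$\eta=\frac{1-\theta-r_*(t_*)}{26}.$$
Let $T$ be the least positive integer for which $h=(\kappa/t_*)^{1/T}-1$ is at most $\eta(1-1/t_*)$, and put $t_j=\kappa(1+h)^{-j}$. Let $\chi$ equal $0$ on $(-\infty,-3\eta]$, equal $1$ on $[-2\eta,\infty)$, and be linear in between.

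Start from $a^0=1$. In round $j=0,\dots,T-1$ compute, with $a=a^j$ and for $n=1,\dots,M$,
$$Y_{jn}=\frac1{t_j-1}\left(\frac{\|y_n-A_nx_a\|^2}{a_nd_n}-r_n(a)\right)-F_{nn}(a)+\zeta_{jn},\qquad a_n^{j+1}=a_n\big(1+h\chi(Y_{jn})\big).\tag{6}$$
The $\zeta_{jn}$ are independent artificial perturbations with density $\lambda/(\pi\cosh\lambda u)$, where $\lambda=\sqrt D$ and $D=\min_{n\ge1}d_n$. The estimator is $\hat x=x_{a^T}$. Note that $1\le a^j\le\kappa$ always.

For non-random $a$ the expectation of $Y_{jn}$ would be
$$\Psi_{jn}(a)=\sum_{k=0}^M F_{nk}(a)\frac{s_k/a_k-1}{t_j-1}-F_{nn}(a).$$

**Lemma 2.3**
*Let $s$ be admissible and $a^j\le s\le t_ja^j$. If $|Y_{jn}-\Psi_{jn}(a^j)|\le\eta$ for all $n\ge1$, then $a^{j+1}\le s\le t_{j+1}a^{j+1}$.*

*Proof.* Let $v_n=s_n/a_n^j$. The update divides $v_n$ by a number in $[1,1+h]$. So it suffices to show that $\chi(Y_{jn})=0$ if $v_n\le1+h$, and that $\chi(Y_{jn})=1$ if $v_n\ge t_{j+1}$.

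In the first case
$$r_n(s)/v_n\ge1-\theta-\eta\ge r_*(t_j)+25\eta .$$
Lemma 2.2 gives $F_{nn}-X_n\ge5\eta$. Hence $\Psi_{jn}\le-5\eta+h/(t_j-1)\le-4\eta$.

In the second case $\Psi_{jn}\ge-(t_j-v_n)/(t_j-1)\ge-ht_j/(t_j-1)\ge-\eta$. ∎

The scheme uses the same noise in every round and in the final solution. The perturbations $\zeta_{jn}$ control this dependence. Perturbing answers in order to reuse data is an idea from adaptive data analysis [DFH+15], where posterior concentration has also been used [Eld16]. For quadratic forms we need a bound which does not depend on their number.

We use two facts about a density $e^{-\Phi}$ with $\nabla^2\Phi\ge cI$. Every $L$-Lipschitz function has variance at most $L^2/c$ [BL76]. It deviates from its mean by more than $u$ with probability at most $2\exp(-cu^2/(2L^2))$ [Led01].

**Lemma 2.4**
*Let $g\sim\mathcal N(0,I)$ and $Y_i=\langle B_ig,g\rangle+\zeta_i$, $i=1,\dots,k$. Here the $\zeta_i$ are as above and independent of $g$, and $B_i\ge0$ is a function of $Y_1,\dots,Y_{i-1}$. On the event $2\lambda\|\sum_iB_i\|\le b<1$, the conditional density $e^{-\Phi}$ of $g$ given $Y$ satisfies $\nabla^2\Phi\ge(1-b)I$, and*
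$$(1-b)I\le\mathbb E[gg^*\mid Y]\le(1-b)^{-1}I .$$

*Proof.* Given $Y$, the $B_i$ are fixed. By Bayes' formula,
$$\Phi(g)=\tfrac12\|g\|^2+\sum_i\log\cosh u_i+\text{const},\qquad u_i=\lambda(Y_i-\langle B_ig,g\rangle).$$
This function is even, so $g$ has conditional mean zero. Moreover
$$\nabla^2\Phi=I-2\lambda\sum_i\tanh(u_i)B_i+4\lambda^2\sum_i\cosh^{-2}(u_i)\,B_igg^*B_i\ \ge\ (1-b)I .$$
The variance inequality gives the upper bound. Together with $\sum B_i^2\le\|\sum B_i\|^2I$, it implies
$$\mathbb E[\nabla^2\Phi\mid Y]\le\Big(1+b+\frac{b^2}{1-b}\Big)I=(1-b)^{-1}I .$$
Integration by parts gives $\mathbb E[\nabla\Phi\,g^*\mid Y]=I$ and $\mathbb E[\nabla\Phi\nabla\Phi^*\mid Y]=\mathbb E[\nabla^2\Phi\mid Y]$. The lower bound now follows from the Cauchy–Schwarz inequality. ∎

**Theorem 2.5**
*Let $\theta<4/5$ and $\varepsilon>0$. Choose $t_*>\rho(\theta)$ with $\mathcal K(t_*)=\mathcal K(\rho(\theta))+\varepsilon/2$. There are constants $D_0(\theta,\varepsilon,\kappa)$ and $C_0(\theta,\varepsilon)$ such that each of the conditions*
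$$\text{(i)}\ \ D\ge D_0,\qquad\qquad\text{(ii)}\ \ D\ge C_0\log^2(2m\kappa)$$
*implies, for every $A$, every $x$ and every admissible $s$,*
$$\mathbb E(\hat x-x)(\hat x-x)^*\le\big(\mathcal K(\rho(\theta))+\varepsilon\big)\,\Sigma(s).$$

*Proof.* By Lemma 2.1 we may assume $\kappa>t_*$. Let $g=s^{-1/2}\xi$, and let $\mathcal F_j$ be generated by the $Y_{in}$ with $i<j$. Up to an $\mathcal F_j$-measurable term, $Y_{jn}$ equals $\langle B_{jn}g,g\rangle+\zeta_{jn}$, where
$$B_{jn}=\frac{v^{1/2}N(a^j)Q_nN(a^j)v^{1/2}}{d_n(t_j-1)},\qquad v=s/a^j .$$
More precisely,
$$Y_{jn}-\Psi_{jn}(a^j)=\langle B_{jn}g,g\rangle-\operatorname{tr}B_{jn}+\zeta_{jn}.$$
The matrices satisfy
$$\Big\|\sum_nB_{jn}\Big\|\le\frac{\|v\|}{D(t_j-1)},\qquad\operatorname{tr}B_{jn}\le\frac{\|v\|}{t_j-1}.\tag{7}$$

*(i)* Here $C$ denotes constants depending only on $\theta,\varepsilon,\kappa$. Since $\|v\|\le\kappa$, (7) shows that Lemma 2.4 applies with $b=1/2$ for large $D$. Hence $\mathbb E[\xi\xi^*\mid\mathcal F_j]\le2\kappa I$ for all $j\le T$.

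Define the non-random sequence $\bar a^j$ by (6) with $Y_{jn}$ replaced by $\Psi_{jn}(\bar a^j)$. Lemma 2.3 gives $\bar a^T\le s\le t_*\bar a^T$. Put $\delta_j=\max_n\mathbb E|a^j_n-\bar a_n^j|\le\kappa$, and abbreviate $a=a^j$, $\bar a=\bar a^j$.

The matrix $a-\bar a$ is diagonal and $\mathcal F_j$-measurable, and $\|\Pi(a)\|\le1$. So for every non-random matrix $G$,
$$\mathbb E\|G(a-\bar a)\|_F^2\le\kappa\delta_j\|G\|_F^2,\qquad \mathbb E\|G(a-\bar a)\Pi(a)\xi\|^2\le2\kappa^2\delta_j\|G\|_F^2 .\tag{8}$$
Taking $G=Q_n\Pi(\bar a)$ and using (4), we obtain
$$\mathbb E\|Q_n(\Pi(a)-\Pi(\bar a))\|_F^2+\mathbb E\|Q_n(\Pi(a)-\Pi(\bar a))\xi\|^2\le C\delta_jd_n .$$
The three terms of $Y_{jn}$ which depend on $a$ are
$$\frac{a_n\|Q_n\Pi(a)\xi\|^2}{d_n},\qquad\frac{a_n\operatorname{tr}(Q_n\Pi(a)Q_n)}{d_n},\qquad\frac{a_n^2\|Q_n\Pi(a)Q_n\|_F^2}{d_n}.$$
By the Cauchy–Schwarz inequality, each changes by at most $C\sqrt{\delta_j}$ in $L^1$ when $a$ is replaced by $\bar a$. After this replacement the first is a Gaussian quadratic form with variance at most $C/d_n$. Also $\mathbb E|\zeta_{jn}|\le C/\sqrt D$. Consequently
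$$\mathbb E|Y_{jn}-\Psi_{jn}(\bar a)|\le C\big(\sqrt{\delta_j}+D^{-1/2}\big).$$
Since $\chi$ is Lipschitz, $\delta_{j+1}\le C(\sqrt{\delta_j}+D^{-1/2})$. As $\delta_0=0$ and $T$ does not depend on $D$, we get $\delta_T\to0$ as $D\to\infty$, uniformly in $A$ and $s$.

Finally take $j=T$ and $G=f^*\Sigma(\bar a)A^*\bar a^{-1}$. From $1\le\bar a\le s$ it follows that $\|G\|_F^2\le\langle\Sigma(s)f,f\rangle$. By (4) and (8),
$$\mathbb E\langle f,\hat x-x_{\bar a}\rangle^2\le2\kappa^2\delta_T\langle\Sigma(s)f,f\rangle .$$
Lemma 2.1 for $x_{\bar a}$ and the triangle inequality finish this case.

*(ii)* Now $c$ and $C$ depend only on $\theta,\varepsilon$. In particular $T\le C\log2\kappa$. Let $E_j\in\mathcal F_j$ be the event that $a^i\le s\le t_ia^i$ for all $i\le j$. By (7), Lemma 2.4 applies on $E_j$ with $b=C\log(2\kappa)/\sqrt D$. This is as small as we wish if $C_0$ is large.

On $E_j$ we also have $\|B_{jn}\|\le C/D$ and $\operatorname{tr}B_{jn}\le C$. Given $\mathcal F_j$, the mean of $\|B_{jn}^{1/2}g\|^2$ is thus within $Cb$ of $\operatorname{tr}B_{jn}$. Apply the variance and deviation bounds to the $C/\sqrt D$-Lipschitz function $\|B_{jn}^{1/2}g\|$. They show that
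$$|\langle B_{jn}g,g\rangle-\operatorname{tr}B_{jn}|\le\eta/2$$
except with conditional probability $2e^{-cD}$. Moreover $\mathbb P\{|\zeta_{jn}|>\eta/2\}\le2e^{-\eta\sqrt D/2}$. By Lemma 2.3,
$$\mathbb P(E_T^c)\le4MTe^{-c\sqrt D}.$$

On $E_T$, Lemmas 2.4 and 2.1 bound the conditional second moment matrix of $\hat x-x$ by $(1-b)^{-1}\mathcal K(t_*)\Sigma(s)$. In any case $1\le a^T\le\kappa$ gives
$$\langle f,\hat x-x\rangle^2\le\kappa^2\|g\|^2\langle\Sigma(s)f,f\rangle .$$
So $E_T^c$ contributes at most $2\kappa^2m\,\mathbb P(E_T^c)^{1/2}\,\Sigma(s)$. For large $C_0$ the two contributions add up to the claimed bound. ∎

**Remark**
Averaging $\hat x$ over the $\zeta_{jn}$ gives a non-randomized estimator with the same bound. Condition (i) does not involve $M$, although for very large $M$ some blocks will receive wrong weights. In contrast, the bounds of [BP05] hold with a probability which decreases exponentially in $M$. Condition (ii) allows $\kappa$ to be any fixed power of $m$ with blocks of polylogarithmic size.

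## 3 Noise levels which the data cannot reveal

In this section block $0$ is empty and all other blocks have size $D$. It is convenient to describe an operator by the linear relations which exact data satisfy.

A *system* consists of blocks $\xi_1,\dots,\xi_M$, a vector $z$ of *checks* $\sum_nZ_{in}\xi_n\in\mathbb R^D$, and an *output* $e=\sum_nc_n\xi_n\in\mathbb R^D$. All coefficients are scalars. Its operator is $A=A'\otimes I_D$, where $A'$ is injective with range $\ker Z$. Let $\langle f,x\rangle$ be the first coordinate of $\sum c_nA_nx$.

We write $\operatorname{Var}_s(\cdot\mid z)$ for the conditional variance of one coordinate. Since $A(x_s-x)=\xi-s\Pi(s)\xi=\xi-\mathbb E_s[\xi\mid z]$, we have
$$\ell_n(s)=\operatorname{Var}_s(\xi_n\mid z)/s_n,\qquad\langle\Sigma(s)f,f\rangle=\operatorname{Var}_s(e\mid z).\tag{9}$$
When we join several systems, we always keep their checks. By (9), adding further checks cannot increase the leverages of their blocks.

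A *prior* is a finitely supported distribution on admissible vectors $s$. Laws under a prior are the corresponding mixtures, and distances are in total variation. For fixed $\theta$ and $\kappa$ we use two notions.

- A number $t>1$ is *concealed* if for all $D$ and $\varepsilon>0$ there is a system with two priors $\pi_1,\pi_t$ as follows. For each $s$ in the support of $\pi_v$, the output has law $\mathcal N(0,vI)$ and is independent of $z$. The laws of $z$ under the two priors are within $\varepsilon$.
- A triple $(L_0,L_1,V)$ with $0<L_0\le L_1$ is *realizable* if for all $D$ and $\varepsilon>0$ there are a system, a law $\nu$ and two priors, called states $0$ and $1$, as follows. In state $i$ the law of $(z,e)$ is within $\varepsilon$ of $\nu\otimes\mathcal N(0,L_iI)$. On both supports $\operatorname{Var}_s(e\mid z)\le V$.

In a realizable triple the checks appear unrelated to the output, while an observer who knows $s$ can use them to reduce its variance to $V$. We will pass back and forth between the two notions, increasing $t$ each time. First we record what a triple implies.

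**Lemma 3.1**
*If $(L_0,L_1,V)$ is realizable, then $P_D(\theta,\kappa)\ge L_1/V$ for all $D$.*

*Proof.* Draw $s$ from state $1$ and, independently, $x\sim\mathcal N(0,\alpha^{-1}I)$. Write
$$y=A(x+A^+\xi)+(I-AA^+)\xi .$$
The last term is a function of $z$. As $\alpha\to0$, the distance between the laws of $(x+A^+\xi,\xi)$ and $(x,\xi)$ tends to zero. So the law of $(y,e)$ is within $\varepsilon+o(1)$ of one under which $e\sim\mathcal N(0,L_1I)$ is independent of $y$.

The error $\langle f,\hat x-x\rangle$ is the first coordinate of $e$ minus a function of $y$. Let $G\sim\mathcal N(0,L_1)$ and $\Lambda>0$. By symmetry and unimodality, $\mathbb E\min\{(G-u)^2,\Lambda\}$ is smallest at $u=0$. Hence every estimator satisfies
$$\mathbb E\langle f,\hat x-x\rangle^2\ge\mathbb E\min\{G^2,\Lambda\}-\Lambda(\varepsilon+o(1)).$$
Let $\alpha\to0$, then $\varepsilon\to0$, then $\Lambda\to\infty$, and use (9). ∎

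**Lemma 3.2**
*Let $1<t\le\kappa$.*

*(a) If $t<R$, then $t$ is concealed. One may take $\varepsilon=0$ and both priors to be point masses in $[1,t]^M$.*

*(b) If $(L_0,L_1,V)$ is realizable and $t<1+R(L_1-L_0)/V$, then $t$ is concealed.*

*Proof.* Take $k+1$ new blocks with a common level $v\in\{1,t\}$. Transform them by an orthogonal matrix with constant first row into $g_0,\dots,g_k$. These are independent with law $\mathcal N(0,vI)$. The output is $g_0$. It will occur in no check, so it is independent of $z$.

(b) Take $k$ independent copies of a system realizing the triple, with outputs $e_1,\dots,e_k$. Add the checks $g_i+\gamma e_i$, where $\gamma^2=(t-1)/(L_1-L_0)$. Put the copies independently in state $1$ if $v=1$, and in state $0$ if $v=t$. Since $1+\gamma^2L_1=t+\gamma^2L_0$, the two laws of all checks are within $2k\varepsilon$.

For fixed $s$, the $g_i$ remain independent given the checks, and
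$$\operatorname{Var}_s(g_i\mid z)\le\frac{v\gamma^2V}{v+\gamma^2V},\qquad i\ge1.$$
Each new block therefore has leverage at most
$$\frac1{k+1}+\frac{\gamma^2V}{1+\gamma^2V}.$$
As $\gamma^2V<R$, this is at most $\theta$ for some $k$ independent of $D$ and $\varepsilon$.

(a) Let instead $e_1,\dots,e_k$ be single blocks of level $1+t-v$, and use the checks $g_i+e_i$. Their law does not depend on $v$. All leverages are at most $1/(k+1)+t/(1+t)$, which is at most $\theta$ for large $k$. ∎

From now on let $\theta>1/2$. Fix $t_0\in(1,R)$ and put $c_0=t_0/(t_0-1)$. We call the system of Lemma 3.2(a) for $t_0$ the *basic system*.

The next two constructions use mixture arguments familiar from Gaussian detection theory [IS03]. The first hides a single useful check among many useless ones.

**Lemma 3.3**
*Let $\kappa\ge t_0$, let $t$ be concealed and let $\varphi\in(0,1)$ be rational. Put $H=(1-\varphi+\varphi/t)^{-1}$. Then the triple*
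$$L_0=1,\qquad L_1=1+\varphi(t-1),\qquad V=H+c_0H^2t/\kappa$$
*is realizable.*

*Proof.* Let $\Omega_0$ be a finite set with a subset $\Omega_1$ of relative size $\varphi$. On $\Omega=\Omega_0^J$ define
$$u_j(\omega)=\mathbf 1\{\omega_j\in\Omega_1\}-\varphi,\qquad j=1,\dots,J .$$
Under the uniform distribution these functions are independent, with mean zero and variance $\varphi(1-\varphi)$.

For each $\omega\in\Omega$ take a system concealing $t$ with accuracy $\varepsilon'$, with output $e_\omega$. For each $j$ take a basic system, with output $g_j$. All copies are independent. The new output and checks are
$$e=|\Omega|^{-1/2}\sum_\omega e_\omega,\qquad z_j=|\Omega|^{-1/2}\sum_\omega u_j(\omega)e_\omega+\gamma g_j,\qquad \gamma^2=\frac{c_0\varphi^2(1-\varphi)(t-1)}\kappa .$$

Leverages do not change when all levels are multiplied by a constant. So the two level vectors of the basic system remain admissible after multiplication by $\kappa/t_0$. Call the resulting vectors *low* and *high*. They give the same law to the checks, and the variances $\kappa/t_0$ and $\kappa$ to the output. Call the unscaled vector with output variance $1$ *exceptional*.

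In state $0$, every copy $\omega$ has prior $\pi_1$ and every basic system is high. In state $1$, draw $j_*$ uniformly from $\{1,\dots,J\}$. Give copy $\omega$ the prior $\pi_t$ if $\omega_{j_*}\in\Omega_1$, and $\pi_1$ otherwise. Make basic system $j_*$ exceptional and all others low. Given $j_*$, the variance of $e_\omega$ is
$$v_\omega=L_1+(t-1)u_{j_*}(\omega).$$

*The conditional variance.* In state $0$ the variance of $e$ is $1\le V$. In state $1$ let $\mu=H(1-1/t)$, so that $1-\mu u_{j_*}(\omega)=H/v_\omega$. The mean of $1/v_\omega$ over $\Omega$ is $1/H$. Thus $e-\mu z_{j_*}$ has variance $H+\mu^2\gamma^2\le V$.

*The laws.* Under $\pi_1$ and under $\pi_t$, the checks of copy $\omega$ are independent of $e_\omega$, and their two laws are within $\varepsilon'$. At a cost of $|\Omega|\varepsilon'$ we may therefore treat these checks as having one fixed law and as independent of everything else.

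Let $W_j$ consist of $z_j$ and the checks of basic system $j$. In state $0$ the $W_j$ are independent, with a common non-degenerate Gaussian law $\nu_0$. They are also independent of $e\sim\mathcal N(0,I)$.

Now consider state $1$ and condition on $j_*$. For $j\ne j_*$, the means over $\Omega$ of $v_\omega u_j(\omega)$ and of $v_\omega u_j(\omega)u_i(\omega)$, $i\neq j$, vanish. So the $W_j$ with $j\ne j_*$ are independent of each other and of $(e,W_{j_*})$. Their law is again $\nu_0$, because $\gamma$ was chosen to satisfy
$$\varphi(1-\varphi)L_1+\gamma^2\kappa/t_0=\varphi(1-\varphi)+\gamma^2\kappa .$$
The pair $(e,W_{j_*})$ is non-degenerate Gaussian with $e\sim\mathcal N(0,L_1I)$. Its law depends neither on $j_*$ nor on $J$. Let $\psi(\cdot\mid e)$ be the conditional density of $W_{j_*}$ with respect to $\nu_0$. Then the density of $(W_1,\dots,W_J,e)$ in state $1$ with respect to $\nu_0^{\otimes J}\otimes\mathcal N(0,L_1I)$ is
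$$\frac1J\sum_{j=1}^J\psi(W_j\mid e).$$
By the law of large numbers, applied conditionally on $e$, and dominated convergence, this tends to $1$ in $L^1$. Choose first $J$ large and then $\varepsilon'$ small. ∎

The second construction gives a weaker constant but needs far fewer blocks.

**Lemma 3.4**
*If $t$ is concealed, then the triples*
$$\Big(2,\ t+1,\ \frac{5t+1}{t+2}\Big)\qquad\text{and}\qquad\Big(t+1,\ t+1,\ \frac{4t}{t+1}\Big)$$
*are realizable. For accuracy $\varepsilon<1$ it suffices to use $3J$ concealing systems of accuracy $\varepsilon/(6J)$, with $J\le C(t)D^2\varepsilon^{-4}$.*

*Proof.* Take independent concealing systems with outputs $e_j^+,e_j^-,e_j^0$, $j=1,\dots,J$. As in the previous proof, their own checks can be disregarded at a cost of $\varepsilon/2$. Put
$$z_j=e_j^++e_j^-+e_j^0,\qquad e=J^{-1/2}\sum_j(e_j^+-e_j^-).$$
For each $j$, exactly one of the three copies has prior $\pi_t$ and the others have $\pi_1$. In state $0$ it is the copy with superscript $0$. In state $1$ it is the copy with superscript $\sigma_j$, where the $\sigma_j$ are independent fair signs.

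In both states the $z_j$ are independent with variance $t+2$. In state $0$ the output has variance $2$ and is independent of them. In state $1$, given $\sigma$, it has variance $t+1$ and covariance $\sigma_j(t-1)/\sqrt J$ with $z_j$. Its conditional variance is
$$t+1-\frac{(t-1)^2}{t+2}=\frac{5t+1}{t+2}\ge2 .$$

Let $\psi_\sigma$ be the density of $(z_1,\dots,z_J,e)$ given $\sigma$, relative to the product of the marginals. Put $w=(t-1)^2/((t+1)(t+2))<1$. Mehler's formula gives, under that product law,
$$\mathbb E\,\psi_\sigma\psi_{\sigma'}=\big(1-w\langle\sigma,\sigma'\rangle/J\big)^{-D}\le\exp\Big(\frac{D\,|\langle\sigma,\sigma'\rangle|}{(1-w)J}\Big).$$
Average over independent $\sigma,\sigma'$. By Hoeffding's inequality, the $\chi^2$-divergence of the mixture from the product law is at most $C(t)D/\sqrt J$ for $J\ge D^2$. This proves the first claim.

For the second, omit the $e_j^0$ and use state $1$ for both states. Now $w=(t-1)^2/(t+1)^2$, and the conditional variance is $4t/(t+1)$. ∎

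Together with Theorem 2.5 these constructions give the main result.

**Theorem 3.5**
*In the Gaussian block model (1), (2) the following statements hold.*

*(a) For $\theta<4/5$ we have $\sup_\kappa P(\theta,\kappa)=\mathcal K(\rho(\theta))$. For $\theta\ge4/5$ the supremum is infinite. That is, (3) holds.*

*(b) For $\theta>4/5$ there is $c(\theta)>0$ such that $c(\theta)\kappa\le P(\theta,\kappa)\le\mathcal K(\kappa)$ for all $\kappa\ge1$.*

*(c) For $\theta\ge5/6$ we have $P_D(\theta,\kappa)=\mathcal K(\kappa)$ for all $D$ and $\kappa$. A loss of at least $\mathcal K(\kappa)-\varepsilon$ already occurs with $m\le CD^C$, where $C=C(\theta,\kappa,\varepsilon)$.*

*Proof.* Lemma 2.1 with $a=1$ gives $P_D\le\mathcal K(\kappa)$. Also $P_D\ge1$, because $x_s$ is minimax for each linear functional when $s$ is known.

(a) The upper bound is Theorem 2.5(i). This settles $\theta\le1/2$.

For $\theta>1/2$ let $t^\sharp$ be the supremum of the numbers which are concealed for some $\kappa$. Such a number stays concealed when $\kappa$ increases. Lemma 3.2(a) gives $t^\sharp\ge R$.

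Apply Lemma 3.3 with $\varphi=1/2$, so that $L_1=(1+t)/2$ and $H=2t/(1+t)$. Letting $\kappa\to\infty$ in Lemma 3.1 yields
$$\sup_\kappa P(\theta,\kappa)\ge\mathcal K(t^\sharp),$$
with $\mathcal K(\infty)=\infty$. This settles $R\le2$.

Let $R>2$ and let $t>2$ be concealed. Let $\varphi$ tend to $t/(2(t-1))\in(0,1)$. Then $H\to2$ and $L_1-L_0\to t/2$. By Lemmas 3.3 and 3.2(b), for $\kappa\ge t_0$ every $t'\le\kappa$ with
$$1<t'<1+\frac{Rt}{4+8c_0t/\kappa}\tag{10}$$
is concealed. Letting $\kappa\to\infty$ and then $t\to t^\sharp$, we obtain
$$t^\sharp\ge1+Rt^\sharp/4 .$$
Thus $t^\sharp\ge4/(4-R)$ if $R<4$, and $t^\sharp=\infty$ if $R\ge4$.

(b) Now $R>4$. Choose $c\in(0,1/2)$ and $q\in(1,2)$ with $R/(4+8c_0c)\ge q$. Let $\kappa\ge\max\{t_0,3/c\}$; smaller $\kappa$ are covered by $P\ge1$.

The number $3$ is concealed. By (10), if $t\in(2,c\kappa]$ is concealed, then so is $qt$. Hence some $t\in(c\kappa,\kappa]$ is concealed. Lemmas 3.3 and 3.1 with $\varphi=1/2$ give
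$$P(\theta,\kappa)\ge \frac{c\kappa}{4+8c_0}.$$

(c) Now $R\ge5$, and we may assume $\kappa>1$. Let $t$ be concealed. By Lemma 3.2(b) and the first triple of Lemma 3.4, every $t'\le\kappa$ with
$$1<t'<1+\frac{5(t-1)(t+2)}{5t+1}=t+\frac{9(t-1)}{5t+1}$$
is concealed. The last fraction increases with $t$. Starting from Lemma 3.2(a), we therefore conceal $\kappa$ itself after a number of steps which depends only on $\theta$ and $\kappa$. The second triple of Lemma 3.4 and Lemma 3.1 give $P_D\ge\mathcal K(\kappa)$.

Each step uses a number of copies, and an inverse accuracy, which are polynomial in $D$ and in the inverse accuracy required of that step. The final accuracy needed in Lemma 3.1 does not depend on $D$. Hence $m\le CD^C$. ∎

### 3.1 Discussion

- The unavoidable loss stays small until $\theta$ is close to the threshold. Formula (3) gives $9/8$ at $\theta=2/3$, $25/16$ at $\theta=3/4$, and about $4.7$ at $\theta=0.79$. For sufficiently large blocks, scheme (6) comes arbitrarily close to these values however rough the approximation is.

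- The suggestion of [BP05], that the data may tell whether the approximation is good, has a precise limit in our model. Below $4/5$, and under condition (ii), the residuals locate all levels with high probability up to a factor close to $\rho(\theta)$. From $4/5$ on, arbitrarily large errors in the levels can be concealed from every statistic of the residuals.

- The noise is assumed to be Gaussian and white within blocks, which is stronger than the similarity of traces in [BP05]. The leverage condition describes overdetermined problems, in which several blocks observe the same components of $x$. It fails for signal-dominated blocks of singular vectors of $A$, which no other block checks.

- The examples for parts (a) and (b) use a number of blocks which is very large compared with $D$. If $m$ is restricted to be polynomial in $D$, Theorems 2.5 and 3.5(c) place the threshold in $[4/5,\,5/6]$. We have not determined it under that restriction.
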